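# How Accurate Can Hierarchical Queries Be from One Summary Report?

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax error of hierarchical queries answered from one summary report of the Attribution Reporting API, modeled with real-valued contributions and Laplace noise. The error is the level-averaged relative error at threshold τ, in the worst case over datasets and trees with all leaves at depth d. Let ε ≤ 1 and N = ετ ≥ 1. Per-level budgets with linear unbiased post-processing, as proposed by Dawson et al., have error Θ(d/N) at best. For d ≤ N, we show that the optimum over all keys and all post-processing is Θ(√(d·min{d, ln(2N/d)})/N), attained by non-negative consistent estimates. If consistency is not required, the optimum for d > N is Θ(1/√N), and a second, adaptively chosen report attains Θ(min{d, ln 2N}/N), which is optimal among all ε-differentially private algorithms.

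**Keywords:** hierarchical aggregation, differential privacy, relative error, minimax lower bounds, attribution reporting API

## 1. Introduction

An ad-tech using the Attribution Reporting API often wants conversion counts at every node of a hierarchy, such as campaign, then location, then day. A conversion affects a whole root-to-leaf path, and the nodes on that path must share its bounded contribution. Dawson et al. [1] split this budget over the levels and compute the best linear unbiased estimate of each count. They measure accuracy by relative error with a threshold τ, averaged within each level and then over levels. Among their open directions are:

- giving each node its own budget;
- making the estimates non-negative and monotone, which calls for nonlinear post-processing.

We ask how far these changes, or any others, can reduce the error. The table gives the answer for trees with all leaves at depth d, where ε ≤ 1, N = ετ ≥ 1 and D = min{d, N}.

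| Measurements | Post-processing | Minimax error |
|---|---|---|
| One report, any keys | linear unbiased | Θ(d/N) |
| One report, per-level budgets | arbitrary | Θ(D/N) |
| **One report, any keys** | **arbitrary** | **Θ(√(D·min{D, ln(2N/D)})/N)** |
| Two reports, or any ε-DP algorithm | arbitrary | Θ(min{d, ln 2N}/N) |

For d ≤ N, neither change improves the worst case alone. Together they replace d by roughly √d, and no single report does better. Our algorithm for this range needs no prior, and its estimates are non-negative and consistent. We do not claim consistency for our single-report algorithm when d > N, or for our two-report algorithm.

The closest earlier result is due to Ghazi et al. [7]. They show that every ε-DP algorithm has error Ω(d/ε) at the *worst* node of a binary tree, even with multiplicative slack. The last two rows show that the averaged measure of [1] behaves differently. Recent tight bounds concern other measures: additive error for prefix sums [8, 9], simultaneous classification of heavy nodes [10], and maximum variance under Gaussian noise [11]. To our knowledge, the minimax error for the measure of [1] was not known.

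Section 2 describes the model, and Section 3 states the results. Section 4 constructs the per-node budgets, Section 5 gives the algorithms, and Section 6 explains the lower bounds. Section 7 lists open directions. Full proofs are in the appendices.

## 2. Preliminaries

### 2.1 Differential Privacy (DP)

A dataset X is a finite multiset of leaves of a public tree, with one element, or *row*, per attributed conversion. Neighboring datasets differ by adding or removing a row. In the terminology of [1], all attributes are unknown and one impression gains or loses its conversion. Moving a row takes two such steps.

**Definition (DP [2]).** An algorithm 𝒜 is ε-DP if Pr[𝒜(X) ∈ E] ≤ e^ε·Pr[𝒜(X′) ∈ E] for all neighbors X, X′ and all events E.

We use adaptive composition, post-processing and group privacy without comment. Lap(σ) has density e^{−|z|/σ}/(2σ) and variance 2σ². We write A ≲ B if A ≤ CB for an absolute constant C.

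### 2.2 Attribution Reporting API

To request a *report with cap β*, one chooses a contribution vector a(ℓ) with ‖a(ℓ)‖₁ ≤ β for each leaf ℓ. The coordinates are called *keys*. The report is

$$\sum_{\ell\in X}a(\ell)+Z,$$

where Z has independent Lap(1/ε) coordinates. It is βε-DP. This is the summary report of [1], with the contribution bound scaled to 1 and integrality ignored.

A *single-report algorithm* chooses a with cap 1, possibly at random but independently of X. It then applies any estimator to a and the report. A *two-report algorithm* requests two reports on X, each with cap 1/2, and the second may depend on the first. This goes beyond the interface described in [1].

Giving node v *a key with contribution b* means that every row below v adds b to that key. After rescaling, the key reveals the count of v plus Lap(1/(bε)) noise. A *per-level* algorithm gives each node one key, with equal contributions within each level.

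## 3. Optimization Problem

### 3.1 Error Measure and Consistency

Let T have levels L₀, …, L_d, with d ≥ 1 and all leaves in L_d. Nodes with one child are allowed. Let c_v be the number of rows below v, and put

$$m_v=\max\{\tau,c_v\},\qquad w_v=\frac1{(d+1)|L_i|}\quad(v\in L_i).$$

The tree error RMSRE_τ(T) of [1], which we call Err, is given by

$$\mathrm{Err}^2=\sum_v w_v\,\frac{\mathbb E(\hat c_v-c_v)^2}{m_v^2}.$$

Estimates are *consistent* if each internal estimate equals the sum of its children's estimates. Non-negative consistent estimates are also monotone along paths.

### 3.2 Optimal Rates

The *minimax error* of a class of algorithms is sup_T inf_𝒜 sup_X Err, where T ranges over trees of depth d. The algorithm may depend on T, ε and τ. Throughout,

$$0<\varepsilon\le1,\qquad N=\varepsilon\tau\ge1,\qquad D=\min\{d,N\}.$$

**Theorem 1 (One Report).** *The minimax error of single-report algorithms is*

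$$\Theta\!\left(\frac{\sqrt{D\cdot\min\{D,\ \ln(2N/D)\}}}{N}\right).$$

*For d ≤ N, the upper bound is attained with non-negative consistent estimates, and the lower bound holds on the complete binary tree.*

**Theorem 2 (Both Changes Are Needed).**

*(a) Single-report algorithms with fixed contributions and a linear unbiased estimator have minimax error Θ(d/N).*

*(b) Per-level algorithms with arbitrary estimators have minimax error Θ(D/N). The lower bound holds on a tree where per-node budgets achieve error O(1/N) on every dataset.*

Once its prior is fixed, the algorithm of [1] belongs to both classes. Part (b) also shows that per-node budgeting can gain a factor Ω(D) over per-level budgeting.

**Theorem 3 (Two Reports).** *The minimax error of ε-DP algorithms is Θ(min{d, ln 2N}/N). Two-report algorithms attain it.*

An equal split over the levels has error O(d/N), and the all-zero estimate has error at most 1. These give the O(d/N) and O(D/N) upper bounds in Theorems 2 and 3.

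## 4. Privacy Budgeting Over Tree Nodes

Unequal budgets across levels go back at least to Cormode et al. [4]. Our budgets vary within levels and depend only on the shape of T.

**The skeleton.** Keep level d. After keeping a level of size n ≥ 2, keep the deepest level of size at most n/2, and repeat. The kept levels form a tree, the *skeleton*. Number them from the top, so that their sizes satisfy n₀ = 1 and n_{g+1} ≥ 2n_g.

Assign each level of T to the nearest kept level at or below it. A level assigned to g has more than n_g/2 nodes. For v ∈ T, let U(v) be its descendants in the assigned level, so that U(v) = {v} if v is kept. The nodes of U(v) have the same proper ancestors in the skeleton, and their counts sum to c_v.

Let ω_g be the fraction of levels assigned to g. For u in kept level g, define

$$\bar w_u=\frac{\omega_g}{n_g},\qquad W_u=\sum_{k\ge0}\Big(\frac32\Big)^k\frac{\omega_{g+k}}{n_{g+k}}.$$

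The definitions give

$$\sum_{v:\,u\in U(v)}w_v\le2\bar w_u\le 2W_u,\qquad \sum_u\bar w_u=1,\tag{1}$$

$$W_{u'}\le\tfrac23W_u\ \text{ for each child }u',\qquad \sum_{k\ge K}\frac{\omega_{g+k}}{n_{g+k}}\le\Big(\frac23\Big)^KW_u.\tag{2}$$

Since level sizes double, Σ_u W_u ≤ Σ_{k≥0}(3/4)^k = 4.

**The budgets.** Let G_u be the total of W over the skeleton subtree of u. Define

$$p_{\rm root}=1,\qquad p_{u'}=p_u\frac{G_{u'}}{G_u-W_u}\ \text{ for each child }u',\qquad q_u=\frac{W_u}{p_u}.$$

The values p_{u′} of the children of u sum to p_u. Also G_{u′}/p_{u′} = G_u/p_u − q_u, and G_u/p_u = q_u at a leaf. Telescoping along any root-to-leaf path gives

$$\sum_{u\in\text{path}}q_u=G_{\rm root}\le4.\tag{3}$$

Our algorithms test nodes from the top and discard everything below a failure. Call a skeleton node *reached* if all its proper ancestors pass. The next lemma bounds the cost of this process with no dependence on the depth.

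**Lemma 4 (Charging).** *Let the skeleton nodes pass independently with probabilities π_u, and let r_u be the probability that u is reached. Let M_u ≥ 0 satisfy*

$$\sum_{u'\text{ child of }u}p_{u'}M_{u'}\le\tfrac23\,p_uM_u.$$

*Let 0 < θ ≤ 1/2 and κ_u ∈ [0,1]. Suppose that each u satisfies π_u ≤ 1/2 or κ_u ≤ min{M_u/θ, 1/(1+M_u)}. Then*

$$\sum_up_ur_u\kappa_u\le2+18\ln(1/\theta).$$

The proof, in Appendix A, follows a random path that visits u with probability p_u. Along this path M shrinks in expectation, so the path spends little time at any one scale of M.

## 5. Post-processing Algorithms

The estimators of [1, 3, 4] are optimal among linear unbiased ones. On a binary tree, however, only about ln(2N/d) of the d levels can have average counts between the noise scale d/ε and τ. Above these levels the relative error is small. Below them, zero is a good estimate on average. This suggests a squared error of about (ln(2N/d)/d)·(d/N)². On an irregular tree, one antichain can carry most of the weight, and the budgets q_u compensate for this.

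Pruning below small noisy counts is a known device [4], and PrivTree [5] makes its privacy cost independent of the depth. Here all measurements are fixed in advance, and pruning is only post-processing.

Let Φ(z) = z² + z⁴.

> **Algorithm 1 (PruneAndProject), for d ≤ N.** Put s = 18d/N and x_u = d·q_u.
>
> 1. Give each skeleton node u two keys, each with contribution (q_u + 1/d)/18. They yield independent estimates y_u, y′_u of c_u with noise scale σ_u = sτ/(1+x_u).
> 2. Give each v ∈ T one key with contribution 1/(6d). It yields y°_v with noise scale sτ/3.
> 3. Node u passes if y′_u ≥ η_u, where η_u = 2sτ/√(1+x_u).
> 4. Let Y_v be whichever of Σ_{u∈U(v)} y_u and y°_v has the smaller variance. Set ỹ_v = Y_v if the nodes of U(v) are reached, and ỹ_v = 0 otherwise.
> 5. Return the non-negative consistent ĉ that minimizes Σ_v w_v Φ(|ĉ_v − ỹ_v|/max{τ, ỹ_v}).

By (3), a row contributes at most 2(4+2)/18 + 1/3 = 1, so this is a single report. Step 5 is a convex program. Its quartic term protects against nodes whose denominator has been overestimated.

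**Proposition 5.** *For d ≤ N, Algorithm 1 has Err² ≲ d·ln(2N/d)/N² on every tree and dataset. With ỹ = y° in Step 5, it has Err² ≲ d²/N².*

For deeper trees the noise can exceed τ, so some estimates must also be suppressed. The next algorithm does this and optionally measures again near the pruning frontier. Adaptive re-measurement for relative error appears earlier in iReduct [6].

> **Algorithm 2 (PruneAndRefine), with Γ ≥ 1 and an integer K ≥ 0.**
>
> 1. Give each skeleton node u two keys, each with contribution q_u/16. They yield y_u, y′_u with noise scale σ_u = 16/(εq_u).
> 2. Node u passes if y′_u ≥ 2Γσ_u. Let F be the set of reached nodes that fail.
> 3. Put λ_u = max{2Γ, 4 ln(σ_u/τ)}. If u is reached and y′_u ≥ λ_uσ_u, estimate c_u by y_u.
> 4. If K ≥ 1, request a second report. It gives a key with contribution 1/(2K) to each skeleton node lying 0, …, K−1 skeleton levels below a node of F. Estimate these nodes by their noisy counts.
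> 5. *Drop* all other skeleton nodes, estimating them by 0. Return, for each v, the sum of the estimates over U(v).

The first report has cap 1/2 by (3). So does the second, because F is an antichain.

**Proposition 6.** *On every tree and dataset, Algorithm 2 has*

$$\mathrm{Err}^2\lesssim\frac1{\Gamma N}+\Big(\frac23\Big)^K\frac\Gamma N+\frac{K^2}{N^2}.$$

Taking Γ = 1 and K = 0 gives error O(1/√N) from one report. Together with Proposition 5, this proves the upper bound of Theorem 1. Taking Γ = N and K = ⌈5 ln 2N⌉ gives error O(ln(2N)/N), which completes the upper bound of Theorem 3. Appendix A proves both propositions.

## 6. Lower Bounds

We plant a clump of rows at a random leaf and decode its path, following Ghazi et al. [7]. We hide the clump in a random background that the decoder subtracts, as Harrison and Leeman [8] do for prefix sums.

Relative error creates an obstacle. A background dense enough to hide the clump at one level makes the counts at much higher levels large, and large errors are tolerated there. One background therefore serves only a short band of levels.

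The new step uses the additivity of a report. From one report on the clump alone, the decoder can simulate a different background for every band, at no further privacy cost.

For H ≤ d, form T_{d,H} from the complete binary tree of depth H by inserting nodes with one child. Do this so that the depth becomes d and each binary level 1, …, H occurs at least ⌊d/H⌋ times.

**Proposition 7.** *Let 1 ≤ J ≤ H ≤ d be integers with 2^{J−1}H ≤ N. On T_{d,H}, every single-report algorithm has Err ≳ √(HJ)/N on some dataset. If J = H, the same holds for every ε-DP algorithm.*

For the lower bound of Theorem 1, take H = ⌊D⌋ and J = min{H, 1 + ⌊log₂(N/H)⌋}. For that of Theorem 3, take H = J = min{d, 1 + ⌊log₄N⌋}, which is admissible because J ≤ 2^{J−1}.

The single-report argument uses only additivity and privacy, so it also covers the API's integer contributions and discrete noise. Appendix B proves Proposition 7, and Appendix C completes the proof of Theorem 2.

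## 7. Conclusion and Future Directions

For ε ≤ 1 and d ≤ N, we have found the minimax rate of consistent hierarchical estimation from one report. When d = O(ln 2N), the equal split is already within a constant factor of the minimax error of all ε-DP algorithms. For larger d, combining per-node budgets with pruning gives an unbounded improvement.

These results are asymptotic. We have not optimized the constants or run experiments, and we claim no gain on the shallow trees tested in [1]. We also leave open the rates for large ε, and whether our bounds for d > N and for two reports can be met by consistent estimates.

## A. Proofs of the Upper Bounds

### A.1 Proof of Lemma 4

Define

$$\Psi(M)=2+18\ln\frac{1+M/\theta}{1+M},\qquad\text{so that}\qquad \Psi'(M)=\frac{18(1-\theta)}{(\theta+M)(1+M)}.$$

Thus Ψ is increasing and concave, with values in [2, 2 + 18 ln(1/θ)].

Define C_u = κ_u + π_u Σ_{u′}(p_{u′}/p_u)C_{u′}, where the sum is over the children of u. The quantity to be bounded is C_root. We prove C_u ≤ Ψ(M_u) by induction from the leaves. Write M = M_u. The induction hypothesis and Jensen's inequality give

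$$C_u\le\kappa_u+\pi_u\Psi(2M/3).$$

If π_u ≤ 1/2, the right side is at most 1 + Ψ(M)/2 ≤ Ψ(M). Otherwise it suffices to note that

$$\Psi(M)-\Psi(2M/3)\ge\frac M3\Psi'(M)\ge\frac{3M}{(\theta+M)(1+M)}\ge\min\Big\{\frac M\theta,\frac1{1+M}\Big\}\ge\kappa_u.$$

The third inequality uses θ + M ≤ 2M when M ≥ θ, and (θ+M)(1+M) ≤ 3θ when M < θ. ∎

### A.2 Proof of Proposition 5

**(Projection.)** Put

$$\delta_v=\frac{|\tilde y_v-c_v|}{\max\{\tau,\min\{\tilde y_v,c_v\}\}},\qquad\alpha_v=\frac{|\hat c_v-\tilde y_v|}{\max\{\tau,\tilde y_v\}}.$$

The true counts are feasible in Step 5, so Σ w_vΦ(α_v) ≤ Σ w_vΦ(δ_v). Since max{τ, ỹ_v} ≤ m_v(1+δ_v), we have

$$|\hat c_v-c_v|/m_v\le\alpha_v+\delta_v+\alpha_v\delta_v.$$

The square of the right side is at most 3Φ(α_v) + 3Φ(δ_v). Hence

$$\mathrm{Err}^2\le6\sum_vw_v\,\mathbb E\,\Phi(\delta_v).\tag{4}$$

**(Noise.)** Suppose ỹ_v = c_v + ξ, where ξ is a sum of independent centered Laplace variables with total variance V ≲ τ². From m_v ≤ max{τ, ỹ_v}(1 + |ξ|/τ) we get δ_v ≤ (|ξ|/m_v)(1 + |ξ|/τ). Therefore

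$$\Phi(\delta_v)\le2\,\frac{\xi^2}{m_v^2}\Big(1+\frac{|\xi|}\tau\Big)^6.$$

Rosenthal's inequality gives 𝔼ξ⁸ ≲ V⁴, so

$$\mathbb E\,\Phi(\delta_v)\lesssim V/m_v^2.\tag{5}$$

As s ≤ 18, this applies to both y°_v and Y_v. With ỹ = y°, equations (4) and (5) give Err² ≲ s², which is the second claim.

For the first claim, set

$$M_u=\frac{x_uc_u^2}{\tau^2},\qquad\kappa_u=\min\Big\{\frac{x_u}{1+x_u},\frac1{1+M_u}\Big\}.$$

Note that W_u = p_ux_u/d. We split the sum in (4) according to whether U(v) is reached.

**(Reached nodes.)** The variable Y_v is independent of the tests and has variance at most 2Σ_{u∈U(v)}σ_u². Also m_v ≥ m_u for u ∈ U(v). By (5) and (1), the reached nodes contribute at most a constant times

$$\sum_uW_ur_u\frac{\sigma_u^2}{m_u^2}=\frac{s^2}d\sum_up_ur_u\frac{x_u}{(1+x_u)^2}\,\frac{\tau^2}{m_u^2}\le\frac{s^2}d\sum_up_ur_u\kappa_u.$$

The last step uses m_u ≥ τ and (1+x_u)m_u²/τ² ≥ 1 + M_u.

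**(Pruned nodes.)** If U(v) is not reached, then δ_v = c_v/τ. Charge v to the first skeleton ancestor u that fails. The function Φ is superadditive on [0, ∞), so in any one level of T the terms Φ(c_v/τ) charged to u sum to at most Φ(c_u/τ). By (1) and (2), the pruned nodes contribute at most

$$2\sum_ur_u(1-\pi_u)W_u\Phi(c_u/\tau)=\frac2d\sum_up_ur_u(1-\pi_u)\,x_u\Phi(c_u/\tau).$$

Fix u and put ζ = c_u/η_u. Since η_u ≥ 2σ_u, we have 1 − π_u ≤ e^{2−2ζ}. Moreover,

$$M_u=4s^2\zeta^2\frac{x_u}{1+x_u}\lesssim\zeta^2,\qquad\frac{c_u^2}{\tau^2}\lesssim\zeta^2.\tag{6}$$

It follows that

$$(1-\pi_u)\,x_u\Phi(c_u/\tau)\lesssim s^2\frac{x_u}{1+x_u}(\zeta^2+\zeta^4)e^{-2\zeta}\lesssim s^2\,\frac{x_u}{1+x_u}\cdot\frac1{1+\zeta^2}\lesssim s^2\kappa_u.$$

**(Charging.)** We have shown that Err² ≲ (s²/d)Σ p_ur_uκ_u. Apply Lemma 4 with θ = min{s², 1/2}. Its hypotheses hold:

- We have p_uM_u = dW_uc_u²/τ², so (2) gives the required contraction.
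- If ζ ≤ 1, then π_u ≤ 1/2 by symmetry of the noise.
- If ζ > 1, then (6) gives x_u/(1+x_u) ≤ M_u/θ, so κ_u ≤ min{M_u/θ, 1/(1+M_u)}.

Since 1/θ ≤ (2N/d)², we obtain Err² ≲ d·ln(2N/d)/N². ∎

### A.3 Proof of Proposition 6

Condition on all the test values y′. Each skeleton node u is then either dropped or estimated without bias, with independent noise of some variance V_u. Define its *loss* as min{1, c_u/τ} in the first case and V_u/m_u² in the second.

If Δ is the total count dropped from U(v), then Δ ≤ m_v, so (Δ/m_v)² ≤ Δ/m_v. The conditional squared relative error of v is therefore at most the sum of the losses over U(v). By (1),

$$\mathrm{Err}^2\le2\,\mathbb E\sum_u\bar w_u\,\mathrm{loss}_u.$$

Put M_u = c_u/(Γσ_u). Then p_uM_u = εW_uc_u/(16Γ), which contracts by (2). If M_u ≤ 1/2, then π_u ≤ 1/2. Otherwise 1/(1+M_u) ≤ 2M_u. Lemma 4 with θ = 1/2 gives

$$\sum_u\frac{p_ur_u}{1+M_u}\lesssim1.\tag{7}$$

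We will also use

$$\bar w_u\le W_u=\frac{16}N\,p_u\,\frac\tau{\sigma_u}.\tag{8}$$

There are four kinds of node. We omit the subscript u.

**(Estimated in Step 3.)** By (8), such a node contributes at most

$$\frac{32}N\,p\,r\cdot\frac{\sigma\tau}{m^2}\Pr[y'\ge\lambda\sigma].$$

If M ≥ 1, then στ/m² ≤ σ/c = 1/(ΓM). If M < 1, then c < λσ/2, and

$$\Pr[y'\ge\lambda\sigma]\le e^{-\lambda/2}\le e^{-\Gamma/2}\tau/\sigma\le\tau/(\Gamma\sigma).$$

In both cases (στ/m²)Pr[y′ ≥ λσ] ≤ 2/(Γ(1+M)). By (7), these nodes contribute O(1/(ΓN)).

**(Reached and passing, but dropped.)** This requires λ > 2Γ, so τ/σ = e^{−λ/4}. Put z = c/σ = ΓM. Then

$$\Pr[y'<\lambda\sigma]\le\frac{3\lambda}{\lambda+z}.$$

This is trivial for z ≤ 2λ, and otherwise the probability is at most e^{−z/2}/2 ≤ 1/z. Hence

$$\frac\tau\sigma\Pr[y'<\lambda\sigma]\le\frac{3\lambda e^{-\lambda/4}}{\Gamma(1+M)}\le\frac5{\Gamma(1+M)}.$$

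The loss is at most 1, so by (7) and (8) these nodes also contribute O(1/(ΓN)).

**(At least K levels below F.)** By (2), the nodes at least K levels below u ∈ F contribute at most (2/3)^K·W_uc_u/τ. Since 1 − π_u ≤ e^{2−M_u}, equations (8) and (7) give

$$\mathbb E\sum_{u\in F}W_u\frac{c_u}\tau=\frac{16\Gamma}N\sum_up_ur_u(1-\pi_u)M_u\lesssim\frac\Gamma N.$$

**(Estimated in Step 4.)** Each such node has loss at most 8K²/N², and the weights w̄ sum to 1.

Adding the four contributions proves the proposition. ∎

## B. Proof of the Lower Bound for Arbitrary Keys

We first record that a private observation cannot reveal nearly all the turns of a path.

**Lemma 8.** *Let ℓ be uniform in {0,1}^H. Suppose that the laws of Q given any two values of ℓ agree within a factor e^γ on every event, where γ ≤ max{H/2, 2}. Guess each ℓ_j from Q, ℓ₁, …, ℓ_{j−1} and independent coins. Then the error probability, averaged over j, is at least 1/25.*

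*Proof.* If γ ≤ 2, each guess errs with probability at least 1/(1+e²). Otherwise I(ℓ;Q) ≤ γ ≤ H/2, in nats. By the chain rule, the conditional entropies of ℓ_j given Q and the earlier bits have average at least ln 2 − 1/2 > 0.19. By Fano's inequality and concavity, the binary entropy of the average error exceeds 0.19. The binary entropy of 1/25 is less than 0.17. ∎

**Proof of Proposition 7.** Let E be the algorithm's worst-case error. Averaging the estimates over the copies of a binary node does not increase the error, so assume that the copies share one estimate. Let e_j(X) be the mean of 𝔼(ĉ_v − c_v)²/m_v² over binary level j. Each binary level occupies at least a 1/(4H) fraction of all levels. Thus, for every X,

$$\sum_{j=1}^He_j(X)\le4HE^2.\tag{9}$$

**(Datasets.)** Let t = max{1, ⌊H/(4ε)⌋}. Since ε ≤ 1,

$$\frac H{8\varepsilon}\le t\le\frac H\varepsilon,\qquad2\varepsilon t\le\max\{H/2,2\}.\tag{10}$$

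In particular, 2^{J−1}t ≤ τ. A *clump* consists of t rows at one leaf.

Partition 1, …, H into ⌈H/J⌉ bands of at most J consecutive levels. For a band b with deepest level j_b, let X_b consist of 2^{j_b} clumps at independent uniform leaves. In every band, the first clump is at the same uniform leaf ℓ ∈ {0,1}^H. Let X′_b be the remaining clumps.

**(The observation.)** For a single-report algorithm, let Q = (a, t·a(ℓ) + Z). The decoder samples X′_b itself and adds its contributions. This produces a correctly distributed report on X_b, to which it applies the estimator.

For a general ε-DP algorithm with J = H, there is only one band. Let Q consist of X′_b and the algorithm's output on X_b.

In either case, group privacy and (10) show that Lemma 8 applies with γ = 2εt.

**(The guess.)** Fix a level j in band b. The earlier bits of ℓ identify a node in binary level j−1. Guess the child v with the larger residual ĉ_v − c_v(X′_b).

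Let v* be the correct child and v° its sibling, and put Δ_v = |ĉ_v − c_v(X_b)|. Without estimation error, their residuals would be t and 0. By Markov's inequality,

$$\Pr[\text{guess }j\text{ is wrong}]\le\mathbb E[\Delta_{v^*}+\Delta_{v^\circ}]/t.$$

Let μ = 2^{j_b−j}, and let P_v be the number of clumps below the parent of v. Given X_b and the estimates, ℓ is the position of a uniformly chosen clump. So v ∈ {v*, v°} with conditional probability 2^{−j}P_v/μ, and

$$\mathbb E[\Delta_{v^*}+\Delta_{v^\circ}]=2^{-j}\sum_v\mathbb E\Big[\frac{\Delta_v}{m_v}\cdot\frac{m_vP_v}\mu\Big].$$

Since μt ≤ τ, we have m_v ≤ τ(1 + P_v/μ). The variable P_v is binomial with mean 2μ ≥ 2, so P_v/μ has bounded fourth moment. Cauchy–Schwarz now gives

$$\Pr[\text{guess }j\text{ is wrong}]\lesssim\frac\tau t\sqrt{\mathbb E\,e_j(X_b)}.$$

**(Summing.)** Average over j, use concavity of the square root, and apply (9) once for each band. Lemma 8 yields

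$$1\lesssim\frac\tau t\,\sqrt{\lceil H/J\rceil}\;E.$$

By (10), E ≳ (H/N)√(J/H) = √(HJ)/N. ∎

## C. Proof of Theorem 2

**(Linear unbiased estimators.)** Take the complete binary tree with H = d, and take t as in Appendix B. With fixed contributions, the error ĉ − c of a linear unbiased estimator is a fixed linear function of Z. Its law is therefore the same on every dataset.

Let Q be the estimates for one clump at a uniform leaf ℓ, and guess the child with the larger estimate. The errors are independent of ℓ, so guess j is wrong with probability at most 2(τ/t)√(e_j(∅)). Lemma 8 gives Err ≳ t/τ ≳ d/N on the empty dataset.

**(Per-level budgets: the tree.)** Attach d branches to the root. Branch i is a path to level i−1, whose last node has 2A_i children, which we call *marked*. For i = 1 this path is the root alone. If i < d, each marked node has B = ⌈16e^{2d}⌉ children, and each of these is continued by a path to level d.

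Choose A₁, A₂, …, A_d in turn so that marked nodes make up at least a 1 − 1/(2d²) fraction of each level 1, …, d. This is possible because each later branch adds only one node to level i.

The marked nodes form an antichain. Give contribution 1/3 to the root, 1/3 to each marked node, and 1/(3d) to every other node. This respects the cap. On every dataset, the raw noisy counts have

$$\mathrm{Err}^2\le\frac{18}{N^2}+\frac1{2d^2}\cdot\frac{18d^2}{N^2}\lesssim\frac1{N^2}.$$

**(Per-level budgets: the lower bound.)** Put t = ⌈D/ε⌉, so that t ≤ 2τ and εt ≤ 2d. Pair up the marked nodes within each branch. Independently for each pair, choose one member uniformly and place t rows at a uniform leaf below it.

Condition on the per-level contributions β₀, …, β_d, which sum to at most 1. At least d/2 of the levels 1, …, d have β_i ≤ 2/d. Fix such a level and a pair {v, v′} in it.

The counts of the pair's proper ancestors are deterministic. Hence only the keys in the subtrees of v and v′ depend on the pair's choice, and all other keys are independent of them. Let P₀ be the law of the keys in these two subtrees when the subtrees contain no rows.

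Given that v is chosen, the density of these keys with respect to P₀ is a product of two factors:

- The factor from the key of v is at least e^{−εβ_it} ≥ e^{−4}.
- If i < d, the other factor is the average of B likelihood ratios, one for each path below v. Under P₀ these are independent, have mean 1, and are at most e^{εt} ≤ e^{2d}. If i = d, this factor is 1.

By Chebyshev's inequality, the second factor is below 1/2 with P₀-probability at most 4e^{2d}/B ≤ 1/4. The same holds when v′ is chosen. So on an event of P₀-probability at least 1/2, both densities are at least e^{−4}/2.

The two conditional laws therefore overlap in mass at least e^{−4}/4. The count c_v is t under one and 0 under the other, so every estimator has 𝔼(ĉ_v − c_v)² ≳ t². Also m_v ≤ 2τ.

This applies to at least half the nodes in each of at least d/2 levels. Averaged over the random dataset, Err² ≳ t²/τ² ≥ D²/N², so some dataset has Err ≳ D/N. The argument allows the budgets and the estimator to depend on the distribution of the dataset, so knowing this prior does not help. ∎
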